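\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\real}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Px}{\mathbb{P}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\Pref}{P_{\textup{ref}}}
\DeclareMathOperator{\tr}{tr}
\renewcommand{\epsilon}{\varepsilon}
\newcommand{\longthmtitle}[1]{\mbox{}\textbf{\textit{(#1).}}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{assump}{Assumption}
\newtheorem{cond}{Condition}
\newtheorem{example}{Example}

\begin{document}

\title{An Elementary Convergence Proof for\\ Distributed Stochastic Cubic-Regularized Newton}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives an elementary convergence proof for the Distributed Stochastic Cubic-Regularized Newton (DiSCRN) algorithm of Anderson and Mart\'inez. Their theorem asserts descent, convergence of the costs, and convergence of the iterates. We derive all three from one inequality: after an accurate batch, the cost falls by at least a fixed multiple of the step length. Descent holds with the original batch size. The two convergence statements are false as printed, as a quadratic example with a constant batch size shows. We prove them (i) almost surely, for every admissible subsolver, when the batches grow logarithmically, which is the optimal order, and (ii) with the original constant batch size when the subsolver returns stationary points of the cubic model and the run stops at the first inadmissible output.
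\end{abstract}

\section{Introduction}

\textit{Motivation.}
In a nested network problem, the agents choose a common variable whose cost is the expected optimal value of a random resource allocation problem. DiSCRN~\cite{AM} solves a batch of these inner problems approximately and then takes a cubic-regularized Newton step. Its convergence theorem, \cite[Theorem~1]{AM}, has to account for sampling error, inexact inner solutions, and the dependence of those solutions on the outer variable. Our aim is a short, complete proof that uses only calculus and basic probability.

\textit{Literature Review.}
The global analysis of cubic regularization goes back to Nesterov and Polyak~\cite{NP}. A stochastic version is studied in~\cite{TSJRJ}, and decentralized versions for convex problems in~\cite{UJ,Ag}. The only earlier analysis of DiSCRN that we know is that of~\cite{AM}; see also~\cite[Ch.~3]{An}. It works with a lifted objective on $\real^{nd}$ and imports gradient and Hessian estimates from~\cite[Lemma~4]{TSJRJ}. These come from the matrix Bernstein inequality, which is proved in~\cite{Tr} through Lieb's concavity theorem. The argument ends with monotonicity and compactness. That last part assumes that every iteration descends, and it identifies the cost at accumulation points without showing that the iterates converge.

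We keep the comparison between the cost and the sampled model used in~\cite{AM,TSJRJ}, and our other tools also have precedents. Freezing an inner minimizer gives the variational surrogate of~\cite{Ma}. The trace exponential was used for tail bounds in~\cite{AW}, second derivatives of such trace functions are estimated in~\cite{Ne}, and tail bounds are derived from smoothness in~\cite{Pi,JN}. Our bordered matrix is a variant of the dilation in~\cite{Tr}. Finite path length is a familiar route to convergence of iterates~\cite{AMA}, and rare jumps are a familiar obstruction to it; see e.g.~\cite[App.~B]{CF}.

\textit{Statement of Contributions.}
We simplify the analysis in two ways. First, we work in $\real^d$. There the subsolver condition has a spare factor $\sqrt n$, which makes the decrease proportional to the step length. One telescoping sum then gives convergence of the iterates, with no compactness argument. Second, we control the gradient and the Hessian together by a single tail bound, proved in a few lines from Taylor's formula. No lemma of~\cite{AM} or~\cite{TSJRJ} and no matrix concentration theorem is invoked. We also show that statements~2 and~3 of~\cite[Theorem~1]{AM} cannot be proved verbatim, and that our batch sizes have the least order of growth under which they hold in general.

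\section{Preliminaries}

This section fixes notation\footnote{We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, $\preceq$ for the semidefinite order, $\otimes$ for the Kronecker product, and $\ones_n$ for the all-ones vector. Expectation and probability are $\Ex$ and $\Px$, and logarithms are natural.} and records two consequences of Taylor's formula. The first is standard: if $\varphi:\real^d\to\real$ has an $R$-Lipschitz Hessian, then
\begin{equation}\label{eq:taylor}
\varphi(x+h)-\varphi(x)\le T_h\big(\nabla\varphi(x),\nabla^2\varphi(x)\big),
\qquad
T_h(g,H)\triangleq g^\top h+\tfrac12h^\top Hh+\tfrac R6\|h\|^3 .
\end{equation}
Since $T_h$ is affine in the pair $(g,H)$, it commutes with averaging. The second is a Bernstein-type bound.

\begin{prop}\longthmtitle{Tail Bound}\label{prop:tail}
Let $Z_1,\dots,Z_S$ be independent, mean-zero, symmetric $m\times m$ matrices with $\|Z_s\|\le\nu$ almost surely and $\Ex\|Z_s\|^2\le\nu$. Then
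$\Px\big(\|\frac1S\sum_sZ_s\|\ge1\big)\le2m\,e^{-S/(4\nu)}$.
\end{prop}

\begin{proof}
For symmetric $X,Y$ with $\|Y\|\le1$, let $\phi(t)=\tr e^{X+tY}$. Then $\phi'(t)=\tr(Ye^{X+tY})\le\phi(t)$, so $\phi(t)\le e^t\phi(0)$ for $t\ge0$. In an orthonormal eigenbasis of $X+tY$, with eigenvalues $\mu_i$, a second differentiation and convexity of the exponential give
\[
\phi''(t)=\sum_{i,j}Y_{ij}^2\int_0^1e^{\tau\mu_i+(1-\tau)\mu_j}\,d\tau
\le\sum_{i,j}Y_{ij}^2\,\frac{e^{\mu_i}+e^{\mu_j}}2\le\|Y\|^2\phi(t).
\]
As $\int_0^1(1-t)e^t\,dt<1$, Taylor's formula yields
$\tr e^{X+Y}\le(1+\|Y\|^2)\tr e^X+\tr(Ye^X)$.
Add the matrices $Y=Z_s/(2\nu)$ one at a time. The last term has mean zero by independence, so
\[
\Ex\tr\exp\Big(\frac1{2\nu}\sum_sZ_s\Big)\le m\Big(1+\frac1{4\nu}\Big)^S\le m\,e^{S/(4\nu)}.
\]
This trace is at least $e^{S/(2\nu)}$ whenever $\sum_sZ_s$ has an eigenvalue $\ge S$. Apply Markov's inequality, and repeat with $-Z_s$.
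\end{proof}

\section{Problem Formulation}

We recall the setting of~\cite{AM}. There are $n\ge2$ agents, with local costs $f_i:\real^d\times\real\to\real$ and random data $\chi=(\chi_1,\dots,\chi_n)\sim\mathcal D$. The outer and inner problems are
\begin{align*}
\mathcal P1:&\quad\min_{x\in\real^d}\ F(x)=\Ex[F_\chi(x)],\\
\mathcal P2:&\quad F_\chi(x)=\min_{p\in\real^n}\Big\{f(x,p)=\sum_if_i(x,p_i)\ :\ \sum_ip_i=\Pref+\sum_i\chi_i\Big\}.
\end{align*}
As in~\cite{AM}, $F$ is finite and continuous. We write $p_\chi(x)$ for the inner minimizer, which exists and is unique under the first assumption below, and we set
\[
J(x,p)\triangleq\big(\nabla_xf(x,p),\nabla^2_{xx}f(x,p)\big).
\]
All constants in the assumptions are positive.

\begin{assump}\longthmtitle{Inner Curvature}\label{as:inner}
Each $f_i$ is twice differentiable, with $\omega\le\nabla^2_{p_i}f_i\le\theta$ everywhere.
\end{assump}

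\begin{assump}\longthmtitle{Outer Smoothness}\label{as:outer}
Each $f_i(\cdot,p_i)$ has an $l$-Lipschitz gradient and a $\rho_i$-Lipschitz Hessian. We put $\rho=\max_i\rho_i$, and we take $R=\sum_i\rho_i$ in~\eqref{eq:taylor}.
\end{assump}

\begin{assump}\longthmtitle{Sampling Noise}\label{as:noise}
At every $x$, the sample gradient and Hessian $J_\chi=(g_\chi,H_\chi)$ satisfy
\begin{align*}
\Ex\|g_\chi-\Ex g_\chi\|^2&\le\sigma_1^2,&\|g_\chi-\Ex g_\chi\|^2&\le M_1\ \text{a.s.},\\
\Ex\|H_\chi-\Ex H_\chi\|^2&\le\sigma_2^2,&\|H_\chi-\Ex H_\chi\|^2&\le M_2\ \text{a.s.}
\end{align*}
\end{assump}

\begin{assump}\longthmtitle{Coupling}\label{as:couple}
The two components of $J(x,p)$ are $\psi_g$- and $\psi_H$-Lipschitz in $p$, respectively.
\end{assump}

The sample derivatives have two possible meanings in~\cite{AM}, and we allow either:
\begin{itemize}
\item[(a)] $J_\chi=J(x,p_\chi(x))$, the partial derivatives used in the proof there.
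\item[(b)] $J_\chi=(\nabla F_\chi(x),\nabla^2F_\chi(x))$, the total derivatives, with $\nabla^2F$ being $R$-Lipschitz. This is the literal reading of~\cite[Condition~2]{AM}, which imposes the smoothness assumption on $F$ itself. Here $\Ex J_\chi=(\nabla F,\nabla^2F)$, by the almost sure bounds and dominated convergence.
\end{itemize}

\begin{example}\longthmtitle{The Two Hessians Differ}
The charging example of~\cite{AM} has $f_1=(2x+p_1-1)^2$, $f_2=(x+p_2-2)^2$ and $\Pref=0$. Thus $F_\chi(x)=\frac12(3x+\chi_1+\chi_2-3)^2$, and $\nabla^2F_\chi=9$ while $\nabla^2_{xx}f=10$. The sampled Hessian therefore need not approach $\nabla^2F$. Our proof uses only a one-sided comparison.
\end{example}

\section{Distributed Algorithm and Convergence}

We first bound the error of the inner loop and then analyze the outer update.

\subsection{Inner-Loop Accuracy}

Fix $x$ and $\chi$.

\begin{assump}\longthmtitle{Feasible Start}\label{as:feas}
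The inner loop starts at a feasible point of $\mathcal P2$.
\end{assump}

\begin{assump}\longthmtitle{Connectivity}\label{as:graph}
The agents communicate over a connected undirected graph, whose Laplacian $L$ has eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_n$.
\end{assump}

With a step size in the range $0<\eta<2/(\theta\lambda_n)$ of~\cite{AM} and a tolerance $\Delta>0$, the agents iterate
\begin{equation}\label{eq:inner}
p^+=p-\eta L\nabla_pf(x,p)
\qquad\text{until}\qquad
|p_i^+-p_i|\le\Delta\eta\lambda_2\omega/\sqrt n\quad\forall i,
\end{equation}
and return $p^+$. Each step preserves feasibility. It also lowers $f(x,\cdot)$, which is bounded below, by at least $(\frac1{\eta\lambda_n}-\frac\theta2)\|p^+-p\|^2$, so the loop ends.

\begin{prop}\longthmtitle{Accuracy of the Returned Point}\label{prop:inner}
Under Assumptions~\ref{as:inner}, \ref{as:feas} and~\ref{as:graph}, the output of~\eqref{eq:inner} satisfies $\|p^+-p_\chi(x)\|\le\Delta$.
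\end{prop}

\begin{proof}
Let $p^\star=p_\chi(x)$, let $\Pi$ be the orthogonal projector onto $V=\ones_n^\perp$, and put $y=\Pi\nabla_pf(x,p)$. Since $p^+-p=-\eta Ly$, the stopping test gives $\|y\|\le\Delta\omega$. We have $p-p^\star\in V$ and $\Pi\nabla_pf(x,p^\star)=0$. The mean value theorem in each coordinate therefore gives $y=A(p-p^\star)$, where $A=\Pi D|_V$ and $D$ is diagonal with entries in $[\omega,\theta]$. Hence
\[
p^+-p^\star=(A^{-1}-\eta L)\,y.
\]
On $V$, the operator in parentheses is symmetric with spectrum in $[1/\theta-\eta\lambda_n,\,1/\omega]\subset[-1/\omega,1/\omega]$.
\end{proof}

\subsection{Outer-Loop Descent}

Each agent holds a copy of $x$, and $\x\in\real^{nd}$ stacks the copies. Given inner outputs $\tilde p^1,\dots,\tilde p^S$, the model $m_S^k(\x)$ of~\cite{AM} is the second-order Taylor polynomial of $\frac1S\sum_s\sum_if_i(x_i,\tilde p_i^s)$ at $\x^k$, plus $\sum_i\frac{\rho_i}6\|x_i-x_i^k\|^3$. For fixed $c,\epsilon>0$, the next iterate must meet the following requirement.

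\begin{cond}\longthmtitle{Admissible Step}\label{cond:step}
The copies in $\x^{k+1}$ agree, and
\[
m_S^k(\x^{k+1})-m_S^k(\x^k)<-c\epsilon\|\x^{k+1}-\x^k\|-c\sqrt{\rho\epsilon}\,\|\x^{k+1}-\x^k\|^2 .
\]
\end{cond}

We state the algorithm with deterministic batch sizes $S_k$. In~\cite{AM} they are constant.

\begin{center}\underline{DiSCRN Algorithm}\end{center}
\begin{enumerate}
\item Start from a point $\x^0$ whose copies agree.
\item At iteration $k$, draw $S=S_k$ fresh independent samples $\chi^s\sim\mathcal D$.
\item For each sample, run~\eqref{eq:inner} at the current iterate to obtain $\tilde p^s$.
\item Move to any $\x^{k+1}$ satisfying Condition~\ref{cond:step}, and return to step~2.
\end{enumerate}

Every iterate has the form $\x^k=\ones_n\otimes x^k$, and the lifted cost $\bar F(\x^k)$ of~\cite{AM} equals $F(x^k)$. A step $h=x^{k+1}-x^k$ has stacked length $\sqrt n\|h\|$, so Condition~\ref{cond:step} reads
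\begin{equation}\label{eq:step}
q^k(h)\triangleq\frac1{S_k}\sum_sT_h\big(J(x^k,\tilde p^s)\big)<-\sqrt n\,c\epsilon\|h\|-nc\sqrt{\rho\epsilon}\,\|h\|^2 .
\end{equation}
The next observation spares us from tracking how the inner minimizer moves with $x$.

\begin{prop}\longthmtitle{Freezing the Inner Minimizer}\label{prop:freeze}
Under Assumptions~\ref{as:inner}--\ref{as:noise}, for all $x$ and $h$,
\[
F(x+h)-F(x)\le T_h(\Ex J_\chi)
\qquad\text{and}\qquad
T_h(J_\chi)\le T_h\big(J(x,p_\chi(x))\big).
\]
\end{prop}

\begin{proof}
The feasible set of $\mathcal P2$ does not depend on $x$. Hence $F_\chi\le f(\cdot,p_\chi(x))$, with equality at $x$. In case~(a), apply~\eqref{eq:taylor} to this majorant and take expectations; the second claim is an identity. In case~(b), the first claim is~\eqref{eq:taylor} for $F$. The second holds because $f(\cdot,p_\chi(x))-F_\chi$ is minimal at $x$, so its gradient there is zero and its Hessian is positive semidefinite.\footnote{The Lipschitz hypothesis on $\nabla^2F$ in~(b) can be dropped at the price of changing constants. The two gradients coincide, as just shown, and $\|\nabla^2_{xx}f\|\le nl$. So case~(a) applies with the same $\sigma_1,M_1$ and with $\sigma_2^2=M_2=4n^2l^2$.}
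\end{proof}

\begin{cond}\longthmtitle{Hypotheses of Theorem~\ref{thm:main}}\label{cond:all}
Assumptions~\ref{as:inner}--\ref{as:graph} hold, the iterates are generated by DiSCRN, and $\bar c>0$ satisfies
\begin{equation}\label{eq:budget}
\bar c\epsilon+\psi_g\Delta\le c\epsilon,
\qquad
\bar c\sqrt{\rho\epsilon}+\psi_H\Delta\le c\sqrt{\rho\epsilon}.
\end{equation}
\end{cond}

\begin{thm}\longthmtitle{Convergence of DiSCRN}\label{thm:main}
Assume Condition~\ref{cond:all}, and put
\[
N=\max\Big\{\frac{\sqrt{M_1}}{\bar c\epsilon},\frac{\sigma_1^2}{\bar c^2\epsilon^2},\frac{\sqrt{M_2}}{\bar c\sqrt{\rho\epsilon}},\frac{\sigma_2^2}{\bar c^2\rho\epsilon}\Big\},
\qquad
\zeta_k=2(d+1)\,e^{-S_k/(16N)}.
\]
\begin{enumerate}
\item For every $k$, $F(x^{k+1})<F(x^k)$ with probability at least $1-\zeta_k$.
\item If $\sum_k\zeta_k<\infty$, then $F(x^k)$ converges almost surely to some $F^\star\in[-\infty,\infty)$. If also $F$ is bounded below, then $F^\star$ is finite and $\Px(|F(x^k)-F^\star|\ge\kappa)\to0$ for every $\kappa>0$.
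\item If $\sum_k\zeta_k<\infty$ and $F$ is radially unbounded, or merely bounded below, then almost surely $x^k$ converges to a point $x^\star$ with $F(x^\star)=F^\star$.
\end{enumerate}
\end{thm}

\begin{proof}
Condition on the history before iteration $k$, so that $x^k$ is fixed. Collect the noise of sample $s$ in one matrix:
\[
Z_s=\begin{pmatrix}0&b_s^\top\\ b_s&B_s\end{pmatrix},
\qquad
b_s=\frac{g_{\chi^s}-\Ex g_\chi}{\bar c\epsilon},
\qquad
B_s=\frac{H_{\chi^s}-\Ex H_\chi}{\bar c\sqrt{\rho\epsilon}}.
\]
Call the batch \emph{accurate} if $\|\frac1{S_k}\sum_sZ_s\|<1$. Since $\|Z_s\|\le\|b_s\|+\|B_s\|$, Proposition~\ref{prop:tail} applies with $\nu=4N$, and the batch is accurate with probability at least $1-\zeta_k$.

For an accurate batch, the averages of the $b_s$ and of the $B_s$ have norm below one. Put $h=x^{k+1}-x^k$ and $w=\epsilon\|h\|+\sqrt{\rho\epsilon}\,\|h\|^2$. Then
\begin{align*}
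F(x^{k+1})-F(x^k)
&\le T_h(\Ex J_\chi)&&\text{(Proposition~\ref{prop:freeze})}\\
&\le\tfrac1{S_k}\textstyle\sum_sT_h(J_{\chi^s})+\bar cw&&\text{(accuracy)}\\
&\le q^k(h)+cw\\
&<-(\sqrt n-1)\,cw&&\text{(by~\eqref{eq:step}).}
\end{align*}
In the third line, Proposition~\ref{prop:freeze} replaces $J_{\chi^s}$ by $J(x^k,p_{\chi^s}(x^k))$. Passing from $p_{\chi^s}(x^k)$ to $\tilde p^s$ then adds at most $\psi_g\Delta\|h\|+\frac12\psi_H\Delta\|h\|^2\le(c-\bar c)w$, by Proposition~\ref{prop:inner}, Assumption~\ref{as:couple} and~\eqref{eq:budget}. Thus every accurate batch gives
\begin{equation}\label{eq:key}
F(x^{k+1})<F(x^k)-\gamma\|x^{k+1}-x^k\|,
\qquad
\gamma\triangleq(\sqrt n-1)\,c\epsilon>0,
\end{equation}
which proves statement~1.

If $\sum_k\zeta_k<\infty$, the Borel--Cantelli lemma shows that almost surely~\eqref{eq:key} holds for all $k$ from some $k_0$ on. The costs are then eventually decreasing, so they have a limit $F^\star\ge\inf F$. Almost sure convergence to a finite limit implies convergence in probability, and statement~2 follows.

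A continuous, radially unbounded function is bounded below. For $F$ bounded below, summing~\eqref{eq:key} gives
\[
\gamma\sum_{k\ge k_0}\|x^{k+1}-x^k\|\le F(x^{k_0})-\inf F<\infty.
\]
So $x^k$ converges to some $x^\star$, and $F(x^\star)=F^\star$ by continuity.
\end{proof}

We now compare this with~\cite[Theorem~1]{AM}, which asserts the three conclusions with probability $1-\zeta$ for a constant batch size
\begin{equation}\label{eq:printed}
S\ge\max\Big\{\frac{M_1}{\bar c\epsilon},\frac{\sigma_1^2}{\bar c^2\epsilon^2},\frac{M_2}{\bar c\sqrt{\rho\epsilon}},\frac{\sigma_2^2}{\bar c^2\rho\epsilon}\Big\}\,O\big(\log((\epsilon^{1.5}\zeta\bar c)^{-1})\big).
\end{equation}
We read this for $\epsilon,\bar c\le1$ and $\zeta\le1/2$, with $O(\cdot)$ hiding problem data, such as the dimension and the initial gap that appear explicitly in~\cite[Theorem~1]{TSJRJ}. Our square roots arise because $M_1,M_2$ bound squared norms in~\cite{AM} but norms in~\cite{TSJRJ}. The maximum in~\eqref{eq:printed} is at least $N$ when $M_1,M_2\ge1$, and it is always within a factor of $N$ that depends only on $M_1,M_2$.

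The constant size $S\ge16N\log(2(d+1)/\zeta)$ gives $\zeta_k\le\zeta$. So the original statement~1 holds, even without $\epsilon$ and $\bar c$ in the logarithm. The choice
\[
S_k\ge16N\log\big(2(d+1)\max\{1/\zeta,\,k^2\}\big)
\]
gives all three statements, the last two with probability one.

Growth of the batches is unnecessary if the subsolver returns stationary points of the model, which is what the subsolver suggested in~\cite{AM} computes in the limit. Such outputs cannot remain admissible forever, so the run must be allowed to stop.

\begin{cor}\longthmtitle{Constant Batches and Stationary Steps}\label{cor:const}
Let Assumptions~\ref{as:inner}--\ref{as:graph} and~\eqref{eq:budget} hold, with $F$ bounded below. Suppose that the subsolver returns a stationary point of $q^k$, and that the run stops, staying at $x^k$, the first time this point violates~\eqref{eq:step}. Put
\[
r_0=\min\Big\{1,\frac{c\epsilon}{n(l+\rho)}\Big\},
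\qquad
K=1+\Big\lfloor\frac{F(x^0)-\inf F}{\gamma r_0}\Big\rfloor .
\]
If $S_k\equiv S\ge16N\log(2(d+1)K/\zeta)$, then with probability at least $1-\zeta$ the run takes fewer than $K$ steps, each of which strictly lowers $F$. On that event $x^k$ and $F(x^k)$ are constant for $k\ge K$.
\end{cor}

\begin{proof}
Let $h$ be a step taken, let $r=\|h\|$, and let $H$ be the averaged Hessian in $q^k$, so that $\|H\|\le nl$. By~\eqref{eq:step} and stationarity,
\[
c\epsilon r<-q^k(h)=h^\top\nabla q^k(h)-q^k(h)=\tfrac12h^\top Hh+\tfrac R3r^3\le nlr^2+n\rho r^3 .
\]
Hence $r\ge r_0$. With probability at least $1-\zeta$, every batch drawn in the first $K$ iterations is accurate. By~\eqref{eq:key}, $K$ such steps would lower $F$ by more than $K\gamma r_0>F(x^0)-\inf F$, which is impossible.
\end{proof}

Since $K=O((\bar c\epsilon)^{-2})$, this batch size is of the form~\eqref{eq:printed}.

\section{Counterexamples}

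Two scenarios show that the qualifications in Theorem~\ref{thm:main} cannot be removed. Both have two agents joined by an edge, $\Pref=0$, $\rho_1=\rho_2=1$, $\epsilon\le1$, $c\le1/24$, $\bar c=c/2$, and $\Delta$ small enough for~\eqref{eq:budget}. Because $(\sqrt2+2)c<1/6$, a step satisfies~\eqref{eq:step} whenever
\begin{equation}\label{eq:suff}
0<\|h\|\le1\qquad\text{and}\qquad q^k(h)\le-\|h\|/6 .
\end{equation}

\subsection{Constant-Batch Scenario}

Let $x=(u,v)\in\real^2$, let $\chi_1=\pm1$ with equal probability, let $\chi_2=0$, and take
\[
f_i(x,p_i)=\tfrac14\|x\|^2+vp_i+\tfrac12p_i^2 .
\]
Then $F_\chi(x)=\frac12\|x\|^2+v\chi_1+\frac14$, and $F(x)=\frac12\|x\|^2+\frac14$ is radially unbounded. All the assumptions hold, under both (a) and~(b), with $\sigma_j=M_j=\psi_H=1$ and $\psi_g=\sqrt2$. The inner outputs are feasible, so, with $\bar\chi$ the batch mean of $\chi_1$,
\[
q^k(h)=g^\top h+\tfrac12\|h\|^2+\tfrac13\|h\|^3,\qquad g=(u^k,\,v^k+\bar\chi).
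\]
Start at $x^0=(2,0)$ and use the subsolver
\[
h=\begin{cases}
(0,\,1-2v^k),&\text{if every sample in the batch has }\chi_1=2v^k-1,\\
((1-u^k)/2,\,0),&\text{otherwise.}
\end{cases}
\]
The iterates stay in $(1,2]\times\{0,1\}$: the first case flips $v$, and the second halves $u-1$. In both cases $0<\|h\|\le1$ and $g^\top h\le-\|h\|$. So~\eqref{eq:suff} holds, and Condition~\ref{cond:step} is met at every iteration of every run.

Whatever the past, a flip occurs at iteration $k$ with probability $2^{-S_k}$, so the flips are independent events. If $\sum_k2^{-S_k}=\infty$, the second Borel--Cantelli lemma gives infinitely many flips almost surely. Since $u^k$ converges monotonically, $F(x^k)$ then has exactly two accumulation points, at distance $1/2$, and $x^k$ does not converge.

This applies to every constant $S$, however large. Condition~\ref{cond:step} is all that~\cite[Theorem~1]{AM} asks of the subsolver, so its statements~2 and~3 fail here with probability one. The example also applies whenever $S_k\le\log_2k$ for all large $k$. Logarithmic growth is therefore optimal up to a constant factor.

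\subsection{Unbounded-Cost Scenario}

Let $d=1$, $\chi=0$ and $f_i=x+\frac12p_i^2$. The assumptions hold, $F(x)=2x$, and $q^k(h)=2h+\frac13|h|^3$. The step $h=-1$ satisfies~\eqref{eq:suff} and gives $F(x^k)\to-\infty$ for any batch sizes. Without a lower bound on $F$, the limit in statement~2 must therefore be allowed to equal $-\infty$.

\section{Conclusion}

The convergence of DiSCRN follows from inequality~\eqref{eq:key}, whose proof needs only Taylor's formula, linear algebra and Markov's inequality. It gives descent with the batch size of~\cite{AM}. It gives convergence of the costs and iterates either with logarithmically growing batches or with constant batches and stationary steps, and some such qualification is unavoidable. The limit $x^\star$ need not be a stationary point of $F$, because Condition~\ref{cond:step} permits arbitrarily short steps. A stationarity guarantee would need a stronger condition on the subsolver.

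\end{document}
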